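\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{NC-SPIDER: The Optimal Trade-off among Sample, Communication, and Memory
Complexities in Non-Convex Learning over Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized learning consumes samples, communication, and memory, and these
three costs are often said to conflict. We determine the trade-off, up to
logarithmic factors, for time-varying networks in which a node does not learn who
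received its broadcast. Consider $m$ nodes with $S$ words of memory each,
flooding time $D$, and a non-convex problem of dimension $p\le S$ that is at
least polylogarithmic. Let $T=L\Delta/\epsilon^2$ and
$n=\min\{m,\lceil G^2/\epsilon^2\rceil\}$, where $L$, $\Delta$, and $G$ bound the
smoothness, the initial gap, and the gradients. Finding an
$\epsilon^2$-stationary point takes
\[
\tilde\Theta\Big(D\Big(T+\frac{\sqrt n\,T+n}{S}\Big)\Big)
\]
rounds. A network-coded variance reduction method, NC-SPIDER, attains this bound
with the sample complexity of the best centralized methods. The lower bound holds
for all randomized algorithms, even with exact gradients and any polynomial
number of samples. In particular, methods that store a constant number of vectors
need $\tilde\Theta(\epsilon^{-2}+\epsilon^{-3}/p)$ rounds on large networks of
diameter two. The proof rests on a new Gap-Hamming-type inequality for two
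parties with overlapping inputs.
\end{abstract}

\section{Introduction}\label{sec:intro}

In decentralized learning, many devices train one model while their data stay
where they were collected. Each device evaluates stochastic gradients, exchanges
messages, and keeps some state between exchanges. Zhang, Liu, Zhu, and
Bentley~\cite{gtstorm} argued that the resulting \emph{sample, communication, and
memory complexities} pull against each other, above all in wireless networks with
small devices and unreliable links. Their GT-STORM algorithm keeps one auxiliary
vector per node and uses $\tilde O(\epsilon^{-3})$ samples and rounds on a fixed
undirected graph.

On such a graph the three costs do not in fact conflict. The nodes can sum
vectors along a spanning tree and simulate SPIDER~\cite{spider}. This takes
$O(\epsilon^{-3})$ samples, $O(\epsilon^{-2})$ sweeps of the tree, and a constant
number of vectors per node. Gossip-based methods also reach $O(\epsilon^{-2})$
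rounds~\cite{dearest,metelev}.

These methods all rely on a node knowing something about who hears it. A radio
transmitter often does not. Its packet may reach one receiver or several, and the
receivers change over time. A gradient that travels along two routes is then
counted twice, unless the network spends resources on detecting the duplicate.
This leads to our question: \emph{On such networks, do the three complexities
really conflict, and what is the best trade-off?} We answer it up to logarithmic
factors. Our contributions are the following.

\begin{itemize}
\item We prove that memory and communication conflict. The product of memory and
rounds is $\tilde\Omega(D\sqrt n\,T)$, and no polynomial number of extra samples
reduces it. The bound needs no span assumption and holds already in
polylogarithmic dimension. It is paid throughout the run, so a setup phase cannot
remove it.

\item We give an algorithm, NC-SPIDER, that matches the bound for every memory
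size large enough to hold the model. Its sample complexity is independent of the
memory size and of the topology. Thus samples need not be traded against either
of the other two costs.

\item We introduce two tools for the lower bound. The first is a
Gap-Hamming-type inequality for inputs on which every item is seen by at least
one of two parties. The second is a binary-counter function that forces $J$
sequential steps with an initial gap of only $\tilde O(J)$, in polylogarithmic
dimension.
\end{itemize}

Section~\ref{sec:prelim} defines the model and reviews earlier work.
Section~\ref{sec:main} presents the algorithm, the theorems, and the main lemmas.
Section~\ref{sec:conc} concludes, and the appendix contains all proofs.

\section{Preliminaries and Related Work}\label{sec:prelim}

We fix the problem and the three complexity measures in
Section~\ref{sec:model}, and compare with the literature in
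Section~\ref{sec:related}.

\subsection{Network Consensus Optimization}\label{sec:model}

Nodes $1,\dots,m$ wish to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^p} f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad
f_i(x)=\Eb_{\zeta\sim\mathcal D_i}f_i(x;\zeta).
\end{equation}
An \emph{oracle call} by node $i$ returns $f_i(x;\zeta)$ and
$\nabla f_i(x;\zeta)$, and a sample may be evaluated at two points.

The network is a sequence of directed graphs $\mathcal G_1,\mathcal G_2,\dots$ on
the nodes. In round $t$, each node computes and makes oracle calls, broadcasts
one message, and then reads the messages of its in-neighbors in $\mathcal G_t$.
It is not told who received its own message. The sequence is unknown to the
nodes. It may depend on the objectives, but not on the algorithm's random
choices.

The network has \emph{flooding time} at most $D$ if, for all $t,i,j$, there are
nodes $i=i_0,i_1,\dots,i_D=j$ such that, for each $s$, either $i_s=i_{s-1}$ or
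$(i_{s-1},i_s)$ is an edge of $\mathcal G_{t+s}$. Each node knows its index,
$m$, $D$, and the problem constants.

At the end, node $i$ outputs a point $\hat x_i$. The outputs are
\emph{$\epsilon^2$-stationary} if
\begin{equation}\label{eq:goal}
\frac1m\sum_{i=1}^m\Eb\|\nabla f(\hat x_i)\|^2\le\epsilon^2 .
\end{equation}
The criterion in~\cite{gtstorm} adds the consensus error to the squared gradient
at the average point. It implies~\eqref{eq:goal} up to a factor
$2\max\{1,L^2\}$, and the two agree when all outputs are equal, as they are for
our algorithm. Our results therefore apply to both criteria.

\begin{defn}[Sample Complexity]
This is the number of oracle calls made by all nodes together.
\end{defn}

\begin{defn}[Communication Complexity]
This is the number of rounds before the nodes output.
\end{defn}

\begin{defn}[Memory Complexity]
This is the largest number of bits that a node keeps from one round to the next.
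\end{defn}

The notation $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hides powers of the
logarithms of $m$, $p$, $D$, $L\Delta/\epsilon^2$, $G/\epsilon$, and the sample
budget. A word is $\tilde O(1)$ bits, so a constant number of model-sized vectors
occupies $\tilde O(p)$ bits.

\subsection{Related Work}\label{sec:related}

\noindent{\bf 1) Centralized First-Order Methods:}
Recursive gradient estimators such as SARAH~\cite{sarah}, SPIDER~\cite{spider},
SNVRG~\cite{snvrg}, and STORM~\cite{storm} lead to $\tilde O(\epsilon^{-3})$
sample complexity under mean-squared smoothness. This order is
optimal~\cite{arjevani}. Our estimator is a two-level nesting of SPIDER in the
style of SNVRG.

The standard hard function for this problem class uses one new dimension per
step~\cite{carmon}. That is too many here, because a node able to store such a
model already has a large memory. Hidden paths in low dimension appear
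in~\cite{hy,hz}. Concealing a sign vector in slightly biased coins is also a
standard device~\cite{agarwal}.

\smallskip
\noindent{\bf 2) Decentralized Optimization Algorithms:}
For fixed graphs, gradient tracking and variance reduction were combined
in~\cite{gtstorm,xin,dearest,cwl}, and lower bounds were given
in~\cite{ludesa,cwl}. For time-varying graphs equipped with average-preserving
gossip matrices, the optimal number of rounds is of order $T$ times the condition
number of those matrices~\cite{huang,metelev}. Push-sum handles directed graphs
when out-degrees are known~\cite{pushsum}.

The closest algorithmic work is by Liang, Song, and Yuan~\cite{pulm}, who study
time-varying broadcast networks with unknown out-degrees. They obtain exact
convergence in $O(\epsilon^{-2}\log(1/\epsilon))$ rounds when the network
parameters are treated as constants. Our lower bound shows that, with small
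memory, the hidden constant in any such result must grow polynomially with $m$.

\smallskip
\noindent{\bf 3) Aggregation and Communication Complexity:}
Kuhn and Oshman~\cite{ko} showed that counting the nodes of a directed network of
diameter two is hard, using the Gap-Hamming bound of Chakrabarti and
Regev~\cite{cr}. We borrow their topology with two receivers. Their reduction
needs the set of nodes to be unknown, so it does not apply
to~\eqref{eq:problem}. With a known set of nodes, the two receivers' views
satisfy a \emph{cycle promise}, a notion due to Chen, Yu, Zhao, and
Gibbons~\cite{cyzg}.

Lemma~\ref{lem:rect} is an analogue, under this promise, of the correlation
inequality in~\cite{cr}. Its proof combines the conditioning of~\cite{bjks} and
the pinning argument of~\cite{montanari,rt} with a new family of test functions.
Our summation routine builds on random linear network coding~\cite{ho} with one
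stored packet~\cite{hm}.

\section{A Network-Coded Variance Reduction Algorithm and Its
Optimality}\label{sec:main}

Section~\ref{sec:alg} describes NC-SPIDER. Section~\ref{sec:results} states the
upper and lower bounds, and Section~\ref{sec:proofs} lays out their proofs.

\subsection{The NC-SPIDER Algorithm}\label{sec:alg}

The algorithm repeatedly estimates a quantity
$\frac1m\sum_i\Eb\,g_i(\zeta)$, where $g_i$ is a stochastic gradient or a
difference of two. An estimate with batch size $b$, written
$\mathrm{Est}_b[g]$, is formed as follows. If $b<m$, node~1 draws $b$ nodes
uniformly with replacement, and each draw supplies one fresh sample. If $b\ge m$,
every node supplies $\lceil b/m\rceil$ fresh samples. Each term is divided by the
number of terms and rounded to the grid $\delta\Z^p$ by independent unbiased
rounding. The estimate is the sum of the rounded terms.

Adding the terms without double counting is the step that uses memory. Node~1
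floods the list of participants in pieces of at most $S$ entries. The terms of
each piece are then added exactly by the coded routine of Lemma~\ref{lem:sum},
whose packets carry one coefficient per participant. An estimate therefore takes
$\tilde O(D\lceil\min\{b,m\}/S\rceil)$ rounds, so most iterations should involve
few nodes.

\medskip
\hrule\smallskip
\noindent{\bf Algorithm 1:} Network-Coded SPIDER (NC-SPIDER).
\smallskip\hrule\smallskip
\noindent{\bf Initialization:}
\begin{enumerate}
\item[1.] Choose periods $q$ and $Q$ with $q\mid Q$, a batch size $b_0$, a
step-size $\eta$, and a horizon $T_0$. Set $x_0=0$. Node~1 floods a uniform
$t^*\in\{0,\dots,T_0-1\}$.
\end{enumerate}
\noindent{\bf Main Loop:} For $t=0,\dots,T_0-1$:
\begin{enumerate}
\item[2.] If $Q\mid t$, set $v_t=\mathrm{Est}_{b_0}[\nabla f_i(x_t;\zeta)]$.
Otherwise let $(\ell,b)=(q,qQ)$ if $q\mid t$, let $(\ell,b)=(1,q)$ if not, and
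set
\[
v_t=v_{t-\ell}+\mathrm{Est}_b[\nabla f_i(x_t;\zeta)-\nabla f_i(x_{t-\ell};\zeta)].
\]
\item[3.] Every node sets $x_{t+1}=x_t-\eta v_t$.
\end{enumerate}
\noindent{\bf Output:} Every node outputs $x_{t^*}$.
\smallskip\hrule\medskip

Apart from its output and the sum in progress, a node stores only the current
iterate and two pairs $(x,v)$. These come from the previous iteration and from
the last multiple of $q$. Node~1 needs no special position in the network.

\subsection{Main Theoretical Results}\label{sec:results}

We work under the same conditions as~\cite{gtstorm}.

\begin{assum}\label{as:main}
For all $i$ and all $x,y\in\R^p$:
\begin{enumerate}
\item[(a)] $f(0)-\inf f\le\Delta$;
\item[(b)] $\Eb\|\nabla f_i(x;\zeta)-\nabla f_i(y;\zeta)\|^2\le L^2\|x-y\|^2$;
\item[(c)] $\Eb\nabla f_i(x;\zeta)=\nabla f_i(x)$ and
$\Eb\|\nabla f_i(x;\zeta)-\nabla f_i(x)\|^2\le\sigma^2$;
\item[(d)] $\Eb\|\nabla f_i(x;\zeta)\|^2\le G^2$.
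\end{enumerate}
\end{assum}

We take $\sigma\le G$, $\epsilon\le G$, and $\epsilon^2\le L\Delta$, and write
\[
T=\frac{L\Delta}{\epsilon^2},\qquad
n=\min\Big\{m,\Big\lceil\frac{G^2}{\epsilon^2}\Big\rceil\Big\},\qquad
N=n+\frac{\sigma^2}{\epsilon^2},\qquad
\mathcal R(S)=D\Big(T+\frac{\sqrt n\,T+n}{S}\Big).
\]
Once $G\ge\sqrt m\,\epsilon$, the bound $G$ enters our results only through
logarithms.

\begin{thm}[Upper Bound]\label{thm:upper}
Let $S\ge p$ be an integer, and run Algorithm~1 with
\[
q=\lceil\sqrt n\rceil,\quad Q=q\lceil\sqrt N/q\rceil,\quad b_0=\lceil4N\rceil,\quad
\eta=\frac1{2L},\quad T_0=\lceil16T\rceil,\quad
\delta=\frac{\epsilon}{\sqrt{12pQN}} .
\]
Under Assumption~\ref{as:main}, on every network with flooding time at most $D$,
the outputs are $\epsilon^2$-stationary. The algorithm uses $O(N+\sqrt N\,T)$
samples and $\tilde O(\mathcal R(S))$ rounds. Its memory and its messages have
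$\tilde O(S)$ bits.
\end{thm}

For $n=m$, the sample bound is
$O(m+\sigma^2\epsilon^{-2}+\sqrt m\,L\Delta\epsilon^{-2}
+\sigma L\Delta\epsilon^{-3})$. This is the order of the known lower bounds
under (a)--(c)~\cite{arjevani,cwl}. Our main result is that the number of rounds
cannot be improved either.

\begin{thm}[Lower Bound]\label{thm:lower}
There is an absolute constant $c$ with the following property. Let $Z,S\ge1$ and
$D\ge2$ be integers, and let $w=\lceil c\ln(2mTZ)\rceil$. Suppose that
$p\ge w^2$ and $\min\{n,T\}\ge w^{14}$. Consider a randomized algorithm that
makes at most $Z$ oracle calls, and in which \emph{either} the memory \emph{or}
the messages have $S$ bits. If it achieves~\eqref{eq:goal} for all problems
satisfying Assumption~\ref{as:main} and all networks with flooding time at most
$D$, then it takes
\[
\Omega\big(w^{-15}\,\mathcal R(S)\big)
\]
rounds. This holds even with exact gradients, shared randomness, and unlimited
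local computation.
\end{thm}

For $D=2$, the hard network consists of two gateways and $m-2$ devices. In each
round, every node hears both gateways, and every device is heard by at least one
of them. The only uncertainty is which uplink packets are lost.

\begin{cor}\label{cor:main}
Fix $L$, $\Delta$, $G$, and $D\ge2$. Let $m\ge\epsilon^{-2}$ and
$p\ge\ln^3(1/\epsilon)$, both at most polynomial in $1/\epsilon$. Among
algorithms with polynomial sample complexity and $\tilde O(p)$ bits of memory,
the optimal communication complexity as $\epsilon\to0$ is
\[
\tilde\Theta\big(\epsilon^{-2}+\epsilon^{-3}/p\big).
\]
It is attained with $O(\epsilon^{-3})$ samples.
\end{cor}

For small models, then, the $\epsilon^{-3}$ round count that~\cite{gtstorm}
obtained on fixed graphs is the best possible on broadcast networks. In general,
for $T\ge\sqrt n$, the fixed-graph rate $\tilde O(DT)$ is attainable with
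$\tilde O(p+\sqrt n)$ memory, and the term $\sqrt n$ is necessary.

\subsection{Proofs of the Theoretical Results}\label{sec:proofs}

We state the five main steps here and prove them in the appendix. The first two
give Theorem~\ref{thm:upper}.

\begin{lem}[Exact Summation]\label{lem:sum}
Suppose that all nodes know a list of $k$ distinct nodes, the $j$th of which
holds $y_j\in\Z^p$. Let the entries of each $y_j$ and of their sum be at most
$2^W$ in absolute value. With probability $1-\beta$, all nodes can learn the sum
in $D\cdot\mathrm{poly}(W,\log(k/\beta))$ rounds, using memory and messages of
$(p+k)\cdot\mathrm{poly}(W,\log D)$ bits.
\end{lem}

\begin{lem}[Error of Gradient Estimator]\label{lem:error}
In the idealized run of Algorithm~1 in which every sum is exact,
\[
\sum_{t<T_0}\Eb\|v_t-\nabla f(x_t)\|^2\le\frac{T_0\epsilon^2}2
+\frac12\sum_{t<T_0}\Eb\|v_t\|^2 .
\]
\end{lem}

For the lower bound, we arrange the devices in triples. Let
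$E=\{(a,b)\in\Z_3^2:a\ne b\}$. Identify the nonzero elements of $\Z_3$ with
$\pm1$, and put $\chi(a,b)=b-a$. Given $(a,b)\in E$, the device in position
$\iota\in\Z_3$ receives the sign
\begin{equation}\label{eq:share}
v_\iota=\iota-a\quad\text{if }\iota\ne a,\qquad\qquad
v_\iota=b-\iota\quad\text{if }\iota\ne b .
\end{equation}
The two formulas agree where both apply. The three signs are $\chi,\chi,-\chi$,
so their real sum is $\chi$. A gateway that misses only position $a$ sees a
function of $a$ alone, and one that misses only position $b$ sees a function of
$b$ alone. Neither view says anything about $\chi$, although every device has
been heard.

For $\beta\in\R$, let $\mu_\beta(e)=\exp(\beta\chi(e))/(6\cosh\beta)$ on $E$. For
a vector $\beta\in\R^I$, let $\mu_\beta$ be the product measure on $E^I$. A
\emph{rectangle} is a nonempty set $(A\times B)\cap E^I$ with
$A,B\subseteq\Z_3^I$. A deterministic two-party protocol with $C$ bits splits
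$E^I$ into at most $2^C$ rectangles.

\begin{lem}[Rectangle Inequality]\label{lem:rect}
There is an absolute constant $K\ge1$ such that, for every rectangle $R$ and
every $I'\subseteq I$, the function $F(\beta)=-\ln\mu_\beta(R)$ satisfies
\[
\Big(\sum_{i\in I'}\frac{\partial}{\partial\beta_i}\Big)^2F\le KF
\qquad\text{on }[-1,1]^I .
\]
\end{lem}

Equivalently, conditioning on a rectangle of probability $2^{-C}$ lowers the
variance of $\sum_i\chi_i$ by only $O(C)$. It follows that biases of size
$\gamma$ stay hidden until the gateways have exchanged about $\gamma^{-2}$ bits.

\begin{lem}[Hidden Key]\label{lem:key}
Let $u$ be uniform in $\{\pm1\}^w$. Given $u$, draw $e\in E^{[w]\times[k]}$ with
independent entries $e_{l,t}\sim\mu_{\gamma u_l}$. Partition the inputs into at
most $2^C$ rectangles, and attach to each a list of at most $\Lambda\ge1$ sign
vectors. If $K\gamma^2(C+w)\le1/10$, then $u$ is on the list of the rectangle
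containing $e$ with probability at most $2\Lambda\,2^{-0.3w}$.
\end{lem}

Next we need a function whose stationary points can be reached only by learning
many keys in sequence. Write $x=(z_1,\dots,z_H)$ with $z_h\in\R^w$. Let
$\overline g(x)$ be the average of $g$ over the cube
$x+[-\frac14,\frac14]^{Hw}$.

\begin{lem}[Counter Function]\label{lem:counter}
Let $1\le H\le w$ and $J=2^H-1$. There are a family $\A$ of $2^{O(w^2)}$
functions on $\R^{Hw}$, called atoms, each with a label in $[w]$, and a map
$h:[J]\to[H]$, with the following properties.
\begin{enumerate}
\item[(a)] Every combination of atoms with coefficients in $[-1,1]$ is
$O(w^2)$-Lipschitz and is bounded by $O(w^22^H)$.
\item[(b)] Keys $u_1,\dots,u_J\in\{\pm1\}^w$ determine disjoint sets
$\A_0,\dots,\A_J\subseteq\A$ and coefficients $\theta_\phi$ that vanish outside
these sets. The set $\A_j$ depends only on $u_1,\dots,u_j$. For $j<J$, it
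contains one \emph{key atom} of each label $l$, with coefficient $u_{j+1,l}$. All
other atoms in these sets have coefficient $1$. For $j\ge1$, the atoms of $\A_j$
vanish unless $\min_lu_{j,l}z_{h(j),l}>1$.
\item[(c)] The function $\Phi(x)=\|x\|_1-4w\sum_\phi\theta_\phi\phi(x)$ satisfies
$\|\nabla\overline\Phi(x)\|\ge1$ whenever $\sgn z_{h(J)}\ne u_J$.
\end{enumerate}
\end{lem}

To prove Theorem~\ref{thm:lower}, we spread every coefficient $\theta_\phi$ over
the devices as a bias $\gamma\approx n^{-1/2}$. This makes the local smoothness
about $1/\gamma$, so the gap $\Delta$ allows about $\gamma T$ keys. The network
hides each key in turn for about $1/(\gamma^2S)$ rounds. The product of these two
numbers is $\sqrt n\,T/S$.

\section{Conclusion}\label{sec:conc}

We determined the trade-off among samples, rounds, and memory for non-convex
learning over time-varying broadcast networks, up to logarithmic factors. The
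sample complexity can always be kept at its centralized value. Memory and rounds
are inversely proportional until the memory reaches about $\sqrt n$ words, so the
conflict concerns small models on large networks. The results are asymptotic, and
we have not optimized the logarithms. The lower bound uses one-way links in an
essential way, and we do not claim it for networks whose links are always
bidirectional.

\appendix
\section{Proof of Main Results}

\subsection{Proof for Lemma~\ref{lem:sum}}

\begin{proof}
The primes below $O(W)$ have product larger than $2^{W+2}$. By the Chinese
remainder theorem, it suffices to compute the sum modulo each such prime $r$. Fix
a field $\mathbb K\supseteq\mathbb F_r$ with $2D\le|\mathbb K|<2Dr$.

All nodes keep the same pair
$(\bar c,\bar y)\in\mathbb F_r^k\times\mathbb F_r^p$, initially zero, with
$\bar y=\sum_j\bar c_jy_j$. Call $j$ \emph{finished} if $\bar c_j=1$. A phase
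runs as follows. Each unfinished $j$ starts with the packet $(\mathbf e_j,y_j)$,
where $\mathbf e_j$ is the $j$th unit vector, and all other nodes start with
zero. For $D$ rounds, each node broadcasts its packet and replaces it by a
uniformly random $\mathbb K$-linear combination of its own packet and those it
receives. This combination can be accumulated one packet at a time.

Node~1 now holds a packet $(c,\sum_jc_jy_j)$. It draws a uniformly random
$\mathbb F_r$-linear map $\lambda:\mathbb K\to\mathbb F_r$, applies it to every
entry, and floods the result. Every node adds the result to $(\bar c,\bar y)$.
The entries of $y_j$ lie in $\mathbb F_r$, so the invariant is preserved. A
finished $j$ has $c_j=0$ and stays finished.

For an unfinished $j$, follow a walk from its node to node~1 given by the
definition of $D$. At each step, the $j$th coefficient remains nonzero with
probability $1-1/|\mathbb K|$. Hence $c_j\ne0$ with probability at least $1/2$,
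and in that case $\lambda(c_j)$ is uniform. So $j$ finishes with probability at
least $1/(2r)$ in each phase. A union bound shows that $O(r\log(kW/\beta))$
phases per prime suffice.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:error}}

\begin{proof}
We have $q\le2\sqrt N$ and $Q\le3\sqrt N$. Every batch size is therefore at most
$6N$, and every estimate has at most $12N$ terms. Rounding adds variance at most
$12Np\delta^2/4=\epsilon^2/(4Q)$ to an estimate.

Before rounding, a difference estimate has conditional variance at most
$L^2\|x_t-x_{t-\ell}\|^2/b$ by (b). An estimate with $Q\mid t$ has variance at
most $\epsilon^2/4$. Indeed, if $b_0\ge m$, its variance is at most
$\sigma^2/b_0$. If $b_0<m$, then $n<m$, so $n\ge G^2/\epsilon^2$, and the
variance is at most $G^2/b_0$.

The error $v_t-\nabla f(x_t)$ is the sum of the estimation errors along the chain
$t,t-\ell,\dots$ that leads back to the last multiple of $Q$. These errors are
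martingale differences, so their second moments add. A chain has at most $Q$
members. Its initial estimate and all its roundings thus contribute at most
$\epsilon^2/2$.

An iteration $s$ with $(\ell,b)=(1,q)$ lies on at most $q$ chains, and so
contributes at most $L^2\eta^2\Eb\|v_{s-1}\|^2$ in total. An iteration $s$ with
$(\ell,b)=(q,qQ)$ lies on at most $Q$ chains. By Cauchy--Schwarz, it contributes
at most $L^2\eta^2\sum_{j=s-q}^{s-1}\Eb\|v_j\|^2$. Summing over $s$ and using
$2L^2\eta^2=1/2$ proves the lemma.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:rect}}

\begin{proof}
Write $\mu=\mu_\beta$, $\mu_i=\mu_{\beta_i}$, and $t_i=\tanh\beta_i$. Then
$\mu_i(e)=(1+t_i\chi(e))/6\ge1/30$, and
\begin{equation}\label{eq:alt}
\mu_i(e)\,(\chi(e)-t_i)=\chi(e)\,(1-t_i^2)/6 .
\end{equation}
All implied constants below are absolute. Draw $(e_i)_{i\in I}=(a,b)$ from
$P=\mu(\cdot\mid R)$. Put $\chi_i=\chi(e_i)$ and $Y=\sum_{i\in I'}\chi_i$.
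Differentiating $F$ twice shows that the claim is equivalent to
\begin{equation}\label{eq:var}
\Var Y\ge\sum_{i\in I'}(1-t_i^2)-O(F).
\end{equation}

The elements of $E$ are the edges of a six-cycle. A \emph{star} is a pair of
consecutive edges, that is, two elements with the same first coordinate or the
same second coordinate. On each star, $\chi$ takes both signs.

\smallskip
\emph{Step 1: Pinning.}
Independently for each $i$, let $s_i$ be a uniform choice among the two stars
containing $e_i$. Let $d_i=\{e_i\}$ with probability $\rho$, and $d_i=s_i$
otherwise. The subscripts $-i$ and $-ij$ omit those coordinates. Define
\[
\Gamma(\rho)=\sum_i\Eb\KL\big(P(e_i\mid s_i,d_{-i})\,\big\|\,\mu_i(\cdot\mid s_i)\big).
\]
The measure $\mu(\cdot\mid d)$ is a product. The chain rule and superadditivity
of relative entropy therefore give
\[
F=\KL(P\|\mu)\ge\Eb\KL\big(P(\cdot\mid d)\,\|\,\mu(\cdot\mid d)\big)
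\ge(1-\rho)\Gamma(\rho).
\]
Replacing $d_j=s_j$ by $d_j=\{e_j\}$ increases the $i$th term of $\Gamma$ by the
conditional mutual information $\kappa_{ij}=I(e_i;e_j\mid s_i,s_j,d_{-ij})$.
Hence $\Gamma'(\rho)=\sum_{i\ne j}\kappa_{ij}$. By the mean value theorem, we can
fix $\rho\in(0,\frac12)$ such that
\begin{equation}\label{eq:pin}
\Gamma(\rho)\le2F,\qquad\sum_{i\ne j}\kappa_{ij}\le4F .
\end{equation}

\smallskip
\emph{Step 2: Test functions.}
For a distribution $\nu$ on $E$, let
\[
\Psi_i(\nu,e)=(\chi(e)-t_i)\,\frac{\mu_i(e)}{\nu(e)}\,
\big(1-100\|\nu-\mu_i\|_\infty\big)_+ ,
\]
read as zero when the last factor is zero. This function vanishes unless
$\nu\ge1/50$. It is bounded and Lipschitz in $\nu$, and
$\Psi_i(\mu_i,e)=\chi(e)-t_i$. By~\eqref{eq:alt},
\begin{equation}\label{eq:star}
\sum_{e\in s}\nu(e)\Psi_i(\nu,e)=0\qquad\text{for every star }s.
\end{equation}
Let $\nu_i$ be the law of $e_i$ given $d_{-i}$, and let
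$\psi_i=\Psi_i(\nu_i,e_i)$.

Each $d_j$ fixes $a_j$ or $b_j$, and $R$ is a rectangle. Extending $\mu_i$ by
zero outside $E$, we can therefore write
\begin{equation}\label{eq:factor}
P(a,b\mid d_{-i})=\mu_i(a_i,b_i)\,g(a)\,g'(b)
\end{equation}
for some nonnegative functions $g,g'$. Given $d_{-i}$ and the whole vector $a$,
the law of $e_i$ is thus $\nu_i$ conditioned on a star. The same holds with $b$
in place of $a$. By~\eqref{eq:star},
$\Eb[\psi_i\mid d_{-i},a]=\Eb[\psi_i\mid d_{-i},b]=0$. Given $d_{-i}$, each $e_j$
with $j\ne i$ is a function of $a$ or a function of $b$. Hence $\Eb\psi_i=0$ and
\begin{equation}\label{eq:orth}
\Eb[\psi_i\mid d_{-i},e_j]=0\qquad(j\ne i).
\end{equation}
Expanding $\Var(Y-\sum_{i\in I'}\psi_i)\ge0$ now gives
\begin{equation}\label{eq:test}
\Var Y\ge\sum_{i\in I'}\Eb[2\chi_i\psi_i-\psi_i^2]
-\sum_{i,j\in I',\,i\ne j}\Eb[\psi_i\psi_j].
\end{equation}

\smallskip
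\emph{Step 3: Diagonal terms.}
Since $\Eb\psi_i=0$ and $\chi_i^2=1$,
\[
\Eb[2\chi_i\psi_i-\psi_i^2]
=1-t_i^2-2t_i\,\Eb[\chi_i-t_i]-\Eb(\chi_i-t_i-\psi_i)^2 .
\]
The last term is $O(\Eb\|\nu_i-\mu_i\|^2)$ by the Lipschitz property. We claim
that also $\sum_e\nu_i(e)(\chi(e)-t_i)=O(\|\nu_i-\mu_i\|^2)$. This is clear
unless $\nu_i$ is close to $\mu_i$. In that case, \eqref{eq:factor} shows that
$\ln(\nu_i/\mu_i)$ is a function of $a_i$ plus a function of $b_i$.
By~\eqref{eq:alt}, $\sum_e\mu_i(\chi-t_i)\ln(\nu_i/\mu_i)=0$, and expanding the
logarithm proves the claim.

By Pinsker's inequality and~\eqref{eq:alt}, the squared difference of
$\nu_i/\mu_i$ between the two edges of a star $s$ is
$O\big(\nu_i(s)\KL(\nu_i(\cdot\mid s)\|\mu_i(\cdot\mid s))\big)$. The cycle is
connected, and $\nu_i/\mu_i$ has mean one under $\mu_i$. Also, $s_i=s$ has
conditional probability $\nu_i(s)/2$. It follows that
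$\sum_i\Eb\|\nu_i-\mu_i\|^2=O(\Gamma(\rho))$. The first sum in~\eqref{eq:test} is
thus at least $\sum_{i\in I'}(1-t_i^2)-O(F)$.

\smallskip
\emph{Step 4: Off-diagonal terms.}
Fix $i\ne j$ and condition on $d_{-ij}$. Let $X$ be the joint law of $(e_i,e_j)$,
viewed as a $6\times6$ matrix, and let $\kappa=I(e_i;e_j\mid s_i,s_j)$ under this
law. We show that
\begin{equation}\label{eq:cross}
|\Eb[\psi_i\psi_j]|=O(\kappa).
\end{equation}
Together with~\eqref{eq:pin}, \eqref{eq:test}, and Step~3, this
proves~\eqref{eq:var}.

A \emph{block} is the $2\times2$ submatrix given by two stars. Its entries
satisfy
\begin{equation}\label{eq:block}
\big(\sqrt{x_{11}x_{22}}-\sqrt{x_{12}x_{21}}\big)^2
\le4\kappa\,(x_{11}+x_{12}+x_{21}+x_{22}).
\end{equation}
To see this, normalize the block and take entrywise square roots. Relative
entropy dominates squared Hellinger distance, so the mutual information within
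the block is at least the squared distance from this matrix to the matrices of
rank one. That distance is the smaller singular value, which is at least the
absolute value of the determinant. Finally, $(s_i,s_j)$ selects the block with
probability one quarter of its mass.

Suppose that $(d_i,d_j)=(U,V)$ and $\psi_i\psi_j\ne0$. Then
$X(e,V)\ge X(E,V)/50$ and $X(U,e)\ge X(U,E)/50$ for all $e\in E$. Call a pair
$(U,V)$ with these properties \emph{balanced}. We claim that there is an absolute
$c_0>0$ such that, if $\min X<c_0$, then every balanced pair has
$X(U,V)\le\kappa/c_0$.

If not, there is a sequence of matrices with a fixed balanced pair $(U,V)$, along
which $\min X\to0$ and $\kappa/X(U,V)\to0$. Rescale so that $X(U,V)=1$.
Then~\eqref{eq:block} holds with $o(1)$ in place of $4\kappa$, and all $X(e,V)$
and $X(U,e)$ are $\Theta(1)$.

Every entry of $E\times V$ is then $\Theta(1)$. This is immediate if $V$ is a
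single edge. If $V$ is a star, any limit of this $6\times2$ submatrix has nonzero
rows and nonzero columns. Its consecutive rows are proportional
by~\eqref{eq:block}, so all its entries are positive. Likewise, every entry of
$U\times E$ is $\Theta(1)$.

If three entries of a block are $\Theta(1)$, then~\eqref{eq:block} prevents the
fourth from tending to $0$ or to $\infty$ along any subsequence. Starting from
one full row and one full column, we find that all $36$ entries are $\Theta(1)$.
This contradicts $\min X\to0$ before rescaling, and proves the claim.

When $\min X<c_0$, the claim gives~\eqref{eq:cross}, because $\psi_i\psi_j$ is
bounded and there are $O(1)$ pairs $(U,V)$.

Now suppose that $\min X\ge c_0$. By~\eqref{eq:block}, the mixed second
difference of $\ln X$ on each block is $O(\sqrt\kappa)$. Summing these
differences, $\ln X$ is a row function plus a column function, up to
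$O(\sqrt\kappa)$. So conditioning on either of $e_i,e_j$ changes the law of the
other by $O(\sqrt\kappa)$.

Let $\psi_i^0$ and $\psi_j^0$ be the test functions built from the two marginals
of $X$. Let $\psi_i^*$ be built from the law of $e_i$ given $s_j$.
By~\eqref{eq:orth}, which also holds conditionally on $d_j$ being a star, the
products $\psi_i\psi_j^0$, $\psi_i^0\psi_j$, and $\psi_i^*\psi_j^0$ all have mean
zero. Therefore
\[
\Eb[\psi_i\psi_j]=\Eb\big[(\psi_i-\psi_i^0)(\psi_j-\psi_j^0)\big]
+\Eb\big[(\psi_i^*-\psi_i^0)\,\Eb[\psi_j^0\mid s_j,e_i]\big].
\]
The three differences are $O(\sqrt\kappa)$ by the Lipschitz property. So is the
inner expectation, because $\Eb[\psi_j^0\mid s_j]=0$ by~\eqref{eq:star}. This
proves~\eqref{eq:cross}.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:key}}

\begin{proof}
Fix a rectangle $R$. Regard $F$ as a function of $w$ variables, one common tilt
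for each row $l$. Let $g(s)$ be the average of $F$ at the two points obtained by
shifting one variable by $\pm s$. Lemma~\ref{lem:rect} gives $g''\le Kg$, and
$g'(0)=0$. Hence
\[
g(\gamma)\le g(0)\cosh(\sqrt K\gamma)\le g(0)\exp(K\gamma^2/2).
\]
Apply this to the $w$ variables in turn, starting from $\gamma u$. All tilts stay
in $[-2\gamma,2\gamma]\subseteq[-1,1]$. For a uniform $u'\in\{\pm1\}^w$, we get
$\Eb_{u'}F(\gamma(u+u'))\le(1+Kw\gamma^2)F(\gamma u)$. By Jensen's inequality,
\[
\mu_{\gamma u}(R)^{1+Kw\gamma^2}\le\Eb_{u'}\,\mu_{\gamma(u+u')}(R).
\]

For each $u$, the rectangles with $\mu_{\gamma u}(R)<2^{-C-w}$ have total
probability at most $2^{-w}$. Every other rectangle satisfies
$\mu_{\gamma u}(R)\le2^{w/10}\,\Eb_{u'}\mu_{\gamma(u+u')}(R)$.

It remains to bound the success probability when $e$ is drawn from
$\mu_{\gamma(u+u')}$. Given $u+u'$ and $e$, the key $u$ is uniform over $2^j$
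values, where $j$ is the number of zeros of $u+u'$. It is therefore on the list
with probability at most $\Lambda\,\Eb2^{-j}=\Lambda(3/4)^w$. The total is
$2^{-w}+\Lambda\,2^{w/10}(3/4)^w\le2\Lambda\,2^{-0.3w}$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:counter}}

\begin{proof}
\emph{Construction.}
Take a complete binary tree with leaves $0,\dots,J$ from left to right. For
$1\le j\le J$, let \emph{vertex $j$} be the lowest common ancestor of leaves
$j-1$ and $j$, and let $h(j)$ be its height. This numbers all internal vertices.

Put $r_h=5\cdot2^h$ and $M_h=2^h(6w+5h)$, so that $M_h=2M_{h-1}+r_h$. For
$u\in\{\pm1\}^w$ and $z\in\R^w$, let
\[
\tau_h(u,z)=\clip_{[0,1]}\frac{\min_lu_lz_l-1}{r_h},\qquad
\bar\tau_h(z)=\clip_{[0,1]}\frac{\min_l|z_l|-1}{r_h},
\]
where $\clip$ is projection onto the given interval. Thus $\tau_h(u,z)$ equals
$\bar\tau_h(z)$ for $u=\sgn z$, and is zero otherwise. Define
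\[
\omega_h(0,z)=(1-2\bar\tau_h(z))_+,\qquad
\omega_h(u,z)=(2\tau_h(u,z)-1)_+,
\]
\[
g_h(u,z)=r_h\tau_h(u,z)+M_{h-1}\min\{2\tau_h(u,z),1\}.
\]
Give leaf $J$ the value $0$, and give leaf $j-1$, for $1\le j\le J$, the value
$3w+\sum_lu_{j,l}\clip_{[-3,3]}(z_{h(j),l})$. Give vertex $j$, of height $h$, the
value
\begin{equation}\label{eq:rec}
V=g_h(u_j,z_h)+\omega_h(0,z_h)V_{\rm left}+\omega_h(u_j,z_h)V_{\rm right},
\end{equation}
where $V_{\rm left}$ and $V_{\rm right}$ are the values of its children. At most
one of the two weights is nonzero. By induction, values at height $h$ lie in
$[0,M_h]$.

An \emph{address} of height $h$ is a sequence
$\alpha=(\alpha_H,\dots,\alpha_{h+1})$ with entries in $\{0\}\cup\{\pm1\}^w$. Let
$W_\alpha=\prod_{k>h}\omega_k(\alpha_k,z_k)$. The atoms are the following indexed
functions:
\begin{itemize}
\item $W_\alpha\,g_h(u,z_h)$, for $\alpha$ of height $h\ge1$ and
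$u\in\{\pm1\}^w$, with label $1$;
\item $3wW_\alpha$, for $\alpha$ of height $0$, with label $1$;
\item $W_\alpha\clip_{[-3,3]}(z_{k,l})$, for $\alpha$ of height $0$, $k\in[H]$,
and $l\in[w]$, with label $l$.
\end{itemize}
There are $2^{O(w^2)}$ of them.

\smallskip
\emph{Part (a).}
At each point, at most one address of each height has $W_\alpha\ne0$. A Lipschitz
function has zero gradient almost everywhere on its zero set. So at almost every
point, at most $H$, $1$, and $Hw$ atoms of the three kinds contribute. For
$\alpha$ of height $h$, the function $W_\alpha$ is $O(2^{-h})$-Lipschitz, while
$g_h$ is $O(w)$-Lipschitz and bounded by $O(w2^h)$. The three kinds of atoms
therefore have Lipschitz constants $O(w)$, $O(w)$, and $O(1)$. Part (a) follows.

\smallskip
\emph{Part (b).}
Expand the value $V_{\rm root}$ of the root by~\eqref{eq:rec}. This writes it as
$\sum_\phi\theta_\phi\phi$. The address of a vertex or leaf records $0$ for each
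left turn on the path from the root, and the key of the current vertex for each
right turn. Let $\A_j$ consist of the atoms that come from vertex $j$ and from
leaf $j$. The path to either one turns right only at vertices numbered at most
$j$. For $j\ge1$, each atom of $\A_j$ has a factor $g_{h(j)}(u_j,\cdot)$ or
$\omega_{h(j)}(u_j,\cdot)$. This gives (b).

\smallskip
\emph{Part (c).}
Fix $x$, and let $\mathcal C$ be the averaging cube around it. Walk down from the
root. At vertex $j$, of height $h$, let $y=\min_lu_{j,l}z_{h,l}$, attained at a
coordinate $l$. Go left if $-\frac12\le y\le2$, go right if $y\ge r_h$, and stop
otherwise.

After a move, the chosen child has weight at least $1-2^{-h-1}$ throughout
$\mathcal C$, and the other child has weight zero. The product of the weights
along the walk is thus at least $1/2$ on $\mathcal C$.

If $y\ge-\frac12$, then $\bar\tau_h=\tau_h(u_j,\cdot)=:\tau$ on $\mathcal C$, and
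\eqref{eq:rec} becomes
\begin{equation}\label{eq:mono}
V-r_h\tau=M_{h-1}-(1-2\tau)_+(M_{h-1}-V_{\rm left})+(2\tau-1)_+V_{\rm right}.
\end{equation}
The right side is nondecreasing in $\tau$ and in $V_{\rm left}$. The children of
vertex $j$ depend on $z_h$ only through leaf $j-1$, which lies in the left
subtree. That leaf's value is nondecreasing in each $u_{j,l}z_{h,l}$.

In each of the following cases, we give one direction along which $\Phi$
decreases almost everywhere on $\mathcal C$.
\begin{itemize}
\item \emph{The walk stops with $y<-\frac12$.} Increase $u_{j,l}z_{h,l}$ at unit
rate. Then $\|x\|_1$ falls at unit rate and $\bar\tau_h$ does not increase. So
$V=\omega_h(0,z_h)V_{\rm left}$ does not decrease, and the derivative of $\Phi$
is at most $-1$.

\item \emph{The walk stops with $2<y<r_h$.} Move $z_h$ with velocity $u_j$, which
has norm $\sqrt w$. Then $r_h\tau$ grows at unit rate. By~\eqref{eq:mono},
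$V_{\rm root}$ grows at rate at least $1/2$. The derivative of $\Phi$ is at most
$w-2w=-w$.

\item \emph{The walk reaches leaf $j-1<J$.} It went left at vertex $j$. With $h$
and $l$ taken at that vertex, increase $u_{j,l}z_{h,l}$ at unit rate. The leaf's
value grows at unit rate, and $\tau$ does not decrease. By~\eqref{eq:mono},
$V_{\rm root}$ grows at rate at least $1/2$. The derivative of $\Phi$ is at most
$1-2w\le-1$.
\end{itemize}
Averaging over $\mathcal C$ gives $\|\nabla\overline\Phi(x)\|\ge1$ in all three
cases. Otherwise the walk reaches leaf $J$. It then went right at vertex $J$, so
$\sgn z_{h(J)}=u_J$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:upper}}

\begin{proof}
By (b) and Jensen's inequality, $f$ is $L$-smooth. With $\eta=1/(2L)$,
\[
f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2-\frac\eta4\|v_t\|^2
+\frac\eta2\|v_t-\nabla f(x_t)\|^2 .
\]
Sum over $t$ and apply Lemma~\ref{lem:error}. In the idealized run, this gives
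\[
\Eb\|\nabla f(x_{t^*})\|^2\le\frac{4L\Delta}{T_0}+\frac{\epsilon^2}2
\le\frac{3\epsilon^2}4 .
\]

The run has at most $12NT_0$ terms, each with second moment at most $4G^2$ before
rounding. By Markov's inequality, $\tilde O(1)$ bits suffice for all integers
that arise, except with probability $\epsilon^2/(8G^2)$. Choose $\beta$ in
Lemma~\ref{lem:sum} so that all summations succeed except with the same
probability. The actual run then differs from the idealized one with probability
at most $\epsilon^2/(4G^2)$. Since $\|\nabla f\|\le G$ everywhere,
\eqref{eq:goal} follows.

The number of samples is
\[
O\big(T_0q+(T_0/q)\,qQ+(1+T_0/Q)N\big)=O(N+\sqrt N\,T).
\]
An iteration with $q\nmid t$ involves at most $q$ nodes. Each of the other
$O(1+T_0/q)$ iterations involves at most $\min\{6N,m\}=O(n)$ nodes, because
$N\le2n$ whenever $n<m$. The number of rounds is therefore
\[
\tilde O\Big(DT_0\Big(1+\frac qS\Big)
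+D\Big(1+\frac{T_0}q\Big)\Big(1+\frac nS\Big)\Big)=\tilde O(\mathcal R(S)).
\]
A node that is listed several times in a piece first adds up its own terms. It
stores $O(1)$ vectors, one piece of the list, and the state of
Lemma~\ref{lem:sum}. This takes $\tilde O(p+S)=\tilde O(S)$ bits.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:lower}}

\begin{proof}
By taking $c$ large, we may assume that $w$ exceeds any given absolute constant.
We stop each node after $Z$ oracle calls, which changes no valid run. Let
\[
\frac{w^6}{\sqrt n}\le\gamma\le\frac1w,\qquad
C=\Big\lfloor\frac1{20K\gamma^2}\Big\rfloor,\qquad
P=1+\Big\lfloor\frac C{2S}\Big\rfloor .
\]
Then $K\gamma^2(C+w)\le1/10$. Suppose for now that $\gamma T\ge2w^9$. Apply
Lemma~\ref{lem:counter} with $H=\lfloor\log_2(\gamma T/w^9)\rfloor$, so that
$1\le H\le w$ and $J\ge\gamma T/(4w^9)$. Our objectives use $Hw\le p$ coordinates
and ignore the rest.

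\smallskip
\emph{Step 1: The objectives.}
Two nodes are gateways, and the others are devices. Form $w$ groups of
$k=\lfloor(m-2)/(3w)\rfloor$ triples of devices. Draw independent uniform keys.
For each atom $\phi$, of label $l$, and each triple in group $l$, draw an
independent element of $E$ from $\mu_{\gamma\theta_\phi}$. Give the three devices
the signs $v_{i,\phi}$ from~\eqref{eq:share}. Set all other $v_{i,\phi}$ to zero.
Let $f_i=\overline{\Phi_i}$, where
\[
\Phi_i(x)=\|x\|_1-\frac{4wm}{k\tanh\gamma}\sum_\phi v_{i,\phi}\,\phi(x).
\]
Each $\Phi_i$ is $O(w^4/\gamma)$-Lipschitz. The uniform distributions on the
cubes around $x$ and $y$ are within $2\|x-y\|_1\le2w\|x-y\|$ in total variation.
Hence $f_i$ is $L_0$-smooth with $L_0=O(w^5/\gamma)$.

The average of the $\Phi_i$ is $\Phi$ with each $\theta_\phi$ replaced by
$\hat\theta_\phi=(k\tanh\gamma)^{-1}\sum\chi$, where the sum runs over the $k$
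draws for $\phi$. Since $\theta_\phi\in\{0,\pm1\}$, this has mean $\theta_\phi$.
We have $k\gamma^2=\Omega(w^{11})$, so Hoeffding's inequality gives
\[
\Pr\big[|\hat\theta_\phi-\theta_\phi|>w^{-4}\big]\le\exp(-\Omega(w^3)).
\]
With probability at least $3/4$, no atom has such a deviation. Call the instance
\emph{good} in that case. By Lemma~\ref{lem:counter}(a) and (c), a good instance
has $f(0)-\inf f=O(w^32^H)$, and
\begin{equation}\label{eq:steep}
\|\nabla f(x)\|\ge\tfrac12\qquad\text{unless }\sgn z_{h(J)}=u_J .
\end{equation}

We hand the algorithm the functions $4\epsilon\lambda f_i(x/\lambda)$ with exact
gradients, where $\lambda=4\epsilon L_0/L$. They are $L$-smooth, and their
gradients have norm $O(\epsilon w^4/\gamma)\le G$. For a good instance, the gap
is $O(\epsilon^2w^82^H/(\gamma L))\le\Delta$, so Assumption~\ref{as:main} holds.
The bound in~\eqref{eq:steep} becomes $2\epsilon$. Rescaling preserves signs, so
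we continue in the original coordinates.

\smallskip
\emph{Step 2: The network.}
First let $D=2$. Divide time into $J$ periods of $P$ rounds, and keep the last
graph afterwards. Every node always hears both gateways. In period $j$, consider
a triple in group $l$, and let $(a,b)$ be its draw for the key atom of label $l$
in $\A_{j-1}$. The first gateway misses position $a$ of this triple, and the
second misses position $b$. All other links from devices to gateways are present.
There are no links between devices. The flooding time is at most $2$.

\smallskip
\emph{Step 3: No key is found early.}
Suppose that the algorithm runs for fewer than $JP$ rounds. Treat each output as
an additional oracle call in the next round, and fix all of the algorithm's
randomness. Let $\mathcal B_j$ be the event that some call in periods
$1,\dots,j$ has $\sgn z_{h(j)}=u_j$.

Define a second run as follows. Make independent spare draws from $\mu_0$ for all
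atoms. In period $j$, the oracles use the biased draws for the atoms of
$\A_0,\dots,\A_{j-1}$, and the spare draws for all other atoms. We couple the two
runs by letting the true instance use the spare draws outside $\bigcup_j\A_j$.
The network is the same in both runs.

By Lemma~\ref{lem:counter}(b), for $i\ge1$, the smoothed atoms of $\A_i$ vanish
near every point with $\sgn z_{h(i)}\ne u_i$. So the two runs are identical if no
$\mathcal B_i$ occurs in the second run. We now bound $\Pr[\mathcal B_j]$ in that
run.

Condition on the spare draws, on $u_1,\dots,u_{j-1}$, and on the biased draws for
$\A_0,\dots,\A_{j-1}$ other than those for the key atoms of $\A_{j-1}$. This
fixes the first $j-1$ periods. The key $u_j$ and the remaining draws
$(a,b)\in E^{[w]\times[k]}$ are distributed as in Lemma~\ref{lem:key}. During
period $j$, the behavior of a device is determined by the gateways' messages and
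by at most one unknown sign, its own.

Let Alice hold $a$ and Bob hold $b$. By~\eqref{eq:share}, Alice knows which
devices the first gateway hears and what their signs are. She can therefore
simulate that gateway and those devices, provided that Bob sends her the second
gateway's messages. Bob does the same on his side. If only the memory is bounded,
they send the gateways' states instead. These states determine the messages,
because the gateways' objectives are public.

The first messages of the period are already fixed, so Alice and Bob exchange at
most $2S(P-1)\le C$ bits. For each transcript, list the vectors $\sgn z_{h(j)}$
of all calls that any node makes in periods $1,\dots,j$, under either value of
its own sign. The list has at most $2m(Z+1)$ members. Lemma~\ref{lem:key} gives
\[
\sum_{j\le J}\Pr[\mathcal B_j]\le4m(Z+1)\,T\,2^{-0.3w}\le\tfrac14 .
\]

With probability at least $1/2$, the instance is therefore good and every output
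has gradient norm at least $2\epsilon$. Hence there is a fixed good instance,
with its network, on which the algorithm has this outcome with probability at
least $1/2$. This contradicts~\eqref{eq:goal}, so at least $JP$ rounds are
needed.

For general $D$, use these graphs only in rounds divisible by
$\lfloor D/2\rfloor$, and use the empty graph in all other rounds. The flooding
time is at most $D$, and the bound becomes $\lfloor D/2\rfloor JP$.

\smallskip
\emph{Step 4: The three terms.}
The choice $\gamma=1/w$ gives $\Omega(DT/w^{10})$ rounds. The choice
$\gamma=w^6/\sqrt n$ gives $\Omega(D\sqrt n\,T/(w^{15}S))$ rounds, provided that
$T\ge2w^3\sqrt n$.

For the last term, keep $\gamma=w^6/\sqrt n$ and use a single key $u$ and a
single period. Each triple in group $l$ makes one draw from $\mu_{\gamma u_l}$. A
device in that group with sign $v_i$ has the objective
\[
f_i(x)=2\sum_{l'=1}^w\sqrt{1+x_{l'}^2}-\frac{m\,v_i}{k\tanh\gamma}\,x_l,
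\qquad x\in\R^w,
\]
and all other nodes have the first term only. These functions are $2$-smooth and
$O(w/\gamma)$-Lipschitz. The linear part of $f$ is
$-\langle\hat\theta,x\rangle$, and $\|\hat\theta-u\|_\infty\le\frac12$ with
probability at least $3/4$. In that case, $f(0)-\inf f\le2w$, and
$\|\nabla f(x)\|\ge\frac12$ unless $\sgn x=u$.

After the rescaling of Step~1 with $L_0=2$, Assumption~\ref{as:main} holds,
because $T\ge64w$. Steps~2 and~3 with $J=1$ then give $\Omega(Dn/(w^{12}S))$
rounds. When $T<2w^3\sqrt n$, this bound is also
$\Omega(D\sqrt n\,T/(w^{15}S))$. The largest of the three bounds is therefore
$\Omega(w^{-15}\mathcal R(S))$.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:main}}

\begin{proof}
Here $T$, $n$, and $N$ are all $\Theta(\epsilon^{-2})$, and
$w=O(\log(1/\epsilon))$. The hypotheses of Theorem~\ref{thm:lower} thus hold for
small $\epsilon$. Since $\mathcal R(p)=\Theta(\epsilon^{-2}+\epsilon^{-3}/p)$,
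the claim follows from Theorem~\ref{thm:upper} with $S=p$ and
Theorem~\ref{thm:lower} with $S=\tilde O(p)$.
\end{proof}

\end{document}
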